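\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smax}{\operatorname{smax}}
\newcommand{\tr}{\mathsf{T}}

\title{Acceleration at the Stability Limit: The Exact First-Order Complexity of Convex Minimization with a Continuous Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For convex functions with $L$-Lipschitz gradient and a minimizer within distance $R$, the smallest worst-case error after $N$ gradient evaluations is $(1+o(1))LR^2/N^2$. For quadratics it is eight times smaller. We determine it for the classes in between. Any common modulus of continuity for the Hessian, however weak, lowers the minimax error to exactly $(1+o(1))LR^2/(2N^2)$, and bounds on finitely many higher derivatives do not lower it further. For strongly convex functions with condition number $\kappa$ the gain is in the exponent: the optimal uniform rate changes from $e^{-N/\sqrt\kappa}$ to $e^{-\sqrt2N/\sqrt\kappa}$. In both cases continuity of the Hessian has the same effect as halving $L$. The upper bounds are attained by a new discretization of Nesterov's differential equation, with one gradient per step and a step size arbitrarily close to the linear stability limit $4/L$. The lower bounds hold for all deterministic first-order methods.
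\end{abstract}

\section{Introduction}
Consider the problem
\[\min_{x\in\R^d}F(x),\]
where $F$ is convex with $L$-Lipschitz gradient and has a minimizer $x^*$ within distance $R$ of the starting point $x_0$. We write $F^*=F(x^*)$. Nesterov's accelerated gradient method (NAG) \cite{nes} starts from $z_0=x_0$ and computes, with $\tau_k=2/(k+2)$,
\begin{align}\label{nag}
\begin{split}
&y_k=(1-\tau_k)x_k+\tau_kz_k,\\
&z_{k+1}=z_k-\frac{s}{\tau_k}\nabla F(y_k),\qquad x_{k+1}=(1-\tau_k)x_k+\tau_kz_{k+1}.
\end{split}
\end{align}
Su, Boyd and Cand\`es \cite{su} identified it as a discretization, with time step $\sqrt s$, of
\begin{equation}\label{ode}
\ddot x+\frac3t\dot x+\nabla F(x)=0,
\end{equation}
whose solution satisfies $F(x(t))-F^*\le2R^2/t^2$. A scheme that retains this bound has error $2R^2/(sN^2)$ after $N$ steps, so its speed is decided by the step size it can afford.

NAG retains the bound with $s=1/L$. The optimized gradient method of Kim and Fessler \cite{ogm} does so with effective step size $2/L$, and Drori \cite{drori} proved that no deterministic method has a better worst case. The corresponding exact results for strongly convex functions are due to Taylor and Drori \cite{item,dt}; see \cite{drori26,gjp} for further criteria. These results assume nothing about the Hessian. At the other extreme, Nemirovski \cite{nem} found the exact complexity for quadratics.

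Feng and Gao \cite{fg} approached the step size through numerical analysis. Assuming a bounded third derivative, they derived a higher order discretization of (\ref{ode}), the stabilized accelerated gradient method (SAG). With the Hessian frozen, SAG is stable up to $s=4/L$, against $4/(3L)$ for NAG. They observed faster convergence in experiments and left a convergence analysis open. By Drori's theorem, no scheme with $s>2/L$ retains the bound $2R^2/t^2$ on all smooth convex functions. This raises two questions. Does a regular Hessian make the rest of the stable range usable for functions that are far from quadratic? If it does, can some other method do better still?

Earlier work on higher smoothness does not settle these questions. Runge--Kutta discretizations approach the exponent $2$ as their order and the smoothness grow \cite{zhang}. The heavy ball method, which has the same limiting stability range as SAG, does not accelerate in general \cite{gtd,mz}; its St\"ormer--Verlet structure is used in \cite{verlet} to study acceleration beyond quadratics. The closest result we know is that of Van Scoy and Lessard \cite{c2m}. For $C^2$ functions with condition number $\kappa$, they give a globally convergent method with asymptotic rate about $1-\sqrt{2/\kappa}$. That rate comes from linearizing at the minimizer, and it does not bound the error after a given number of steps.

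We prove that the answers are yes and no, respectively. The results are summarized in Table \ref{tab}, whose middle row is the last row with $L$ replaced by $L/2$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Class of functions & $N^2(F-F^*)/(LR^2)$ & $|x-x^*|/R$\\
\midrule
Quadratic \cite{nem} & $1/8$ & $1/\cosh(2\sigma)$\\
Uniformly continuous Hessian (Theorem \ref{main}) & $1/2$ & $1/\cosh(\sqrt2\,\sigma)$\\
Lipschitz gradient only \cite{ogm,drori,item,dt} & $1$ & $1/\cosh\sigma$\\
\bottomrule
\end{tabular}
\caption{Limits of the minimax errors as $N\to\infty$. The first column of limits is for convex functions. The second is for $\mu$-strongly convex functions with $\sigma=N\sqrt{\mu/L}$ fixed.}
\label{tab}
\end{table}

The method that attains the middle row is Algorithm \ref{alg}, the \emph{low-pass accelerated gradient} method (LPAG). It applies Nesterov's gradient correction to a moving average of the gradients. As a result it acts like NAG on slow oscillations and like SAG on fast ones. Its coefficients are fixed in advance, and it uses no function values and no Hessians.

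\begin{algorithm}[ht]
\caption{Low-Pass Accelerated Gradient (LPAG)}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input: }$x_0$, constants $L>\mu\ge0$, budget $N$, tolerance $\eps$, starting index $n_0\ge2$.
\STATE \textbf{Parameters: }$s=4(1-\eps)/L$, $\alpha=\eps^2/L$, $\theta=\eps^4$, $k_0=\lceil\sqrt{n_0N}\rceil$, $n_1=N-k_0$,
\[\nu=\sqrt{s\mu/2},\qquad\tau_n=2\nu\coth(\nu n)\quad(\tau_n=2/n\text{ if }\mu=0).\]
\STATE \textbf{Initial value: }$p_{n_0-1}=0$, and $x_{n_0}=z_{n_0}$ is the result of $k_0$ steps of NAG with step size $1/L$.
\STATE \textbf{Iteration $(n_0\le n\le n_1)$.}
\begin{align*}
&p_n=(1-\theta)p_{n-1}+\theta\nabla F(x_n),\\
&z_{n+1}=z_n-\frac{s}{\tau_n}\bigl(\nabla F(x_n)+\mu(z_n-x_n)\bigr),\\
&x_{n+1}=x_n+\tau_n(z_{n+1}-x_n)-\alpha\nabla F(x_n)-sp_n.
\end{align*}
\STATE \textbf{Output: }$\hat x=x_{n_1}-\nabla F(x_{n_1})/L$ and $\hat z=(z_{n_1}+z_{n_1+1})/2$.
\end{algorithmic}
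\end{algorithm}

Section \ref{s2} states the complexity theorem and the lower bound. Section \ref{s3} derives LPAG and states its guarantee. Sections \ref{s4} and \ref{s5} apply these results to linear rates and to Lipschitz Hessians. The longer proofs are in the appendices.

\section{The precise complexity of convex minimization with a continuous Hessian}\label{s2}
We write $|\cdot|$ for Euclidean and operator norms. For $F\in C^2(\R^d)$ let
\[\omega_F(r)=\sup_{|x-y|\le r}|\nabla^2F(x)-\nabla^2F(y)|.\]
Subdividing a segment shows that $\omega_F(cr)\le(c+1)\omega_F(r)$ for $c>0$.

\subsection{Minimax error}
A \emph{modulus} is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$. The choice $\omega(r)=Mr$ describes a Lipschitz Hessian and covers the functions considered in \cite{fg}.

Fix $L,R>0$ and a modulus $\omega$. Let $\mathcal F_\mu$ be the class of $C^2$ functions with $\mu I\preceq\nabla^2F\preceq LI$ and $\omega_F\le\omega$ that have a minimizer with $|x^*-x_0|\le R$. An \emph{$N$-step method} is any deterministic rule that evaluates $(F,\nabla F)$ at $N$ adaptively chosen points and then returns a point $x_N$. Define
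\[\mathcal E_N=\sup_d\,\inf_{\text{methods}}\,\sup_{F\in\mathcal F_0}\bigl(F(x_N)-F^*\bigr),\qquad
\mathcal D_N(\mu)=\sup_d\,\inf_{\text{methods}}\,\sup_{F\in\mathcal F_\mu}|x_N-x^*|.\]

\begin{theo}\label{main}
For all $L,R,\sigma>0$ and every modulus $\omega$,
\[\lim_{N\to\infty}N^2\mathcal E_N=\frac{LR^2}{2},\qquad
\lim_{N\to\infty}\mathcal D_N\Bigl(\frac{\sigma^2L}{N^2}\Bigr)=\frac{R}{\cosh(\sqrt2\,\sigma)}.\]
\end{theo}

There is no smallness assumption on $\omega$. Between $x_0$ and $x^*$ the Hessian may move across the whole interval $[\mu I,LI]$ many times. Theorem \ref{main} is deduced from Theorems \ref{low} and \ref{up} at the end of Section \ref{s3}.

\subsection{Lower bound theorem}
The hard functions are extremely close to quadratics.

\begin{theo}\label{low}
Fix $\sigma\ge0$ and $\eps\in(0,1)$. There are constants $N_0,C_2,C_3,\dots$ with the following property. Let $N\ge N_0$, $d\ge3N$ and $\mu=\sigma^2L/N^2$. For every $N$-step method there is a function $F\in C^\infty(\R^d)$ such that:
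\begin{enumerate}
\item[(i)] $\mu I\preceq\nabla^2F\preceq LI$, and $F$ has a minimizer with $|x^*-x_0|\le R$;
\item[(ii)] $F$ is the sum of a quadratic and a function whose $k$th derivative is bounded on $\R^d$ by $C_kLR^{2-k}N^{-2}$ for every $k\ge2$;
\item[(iii)] the output satisfies
\[F(x_N)-F^*\ge(1-\eps)\frac{LR^2}{2N^2}\quad\text{if }\sigma=0,\qquad
|x_N-x^*|\ge\frac{(1-\eps)R}{\cosh(\sqrt2\,\sigma)}\quad\text{if }\sigma>0.\]
\end{enumerate}
\end{theo}

The construction combines two known ones. From \cite{drori,dt} we take a maximum of affine pieces that a method must discover one after another. We replace each of its coordinates by a long copy of Nesterov's tridiagonal quadratic \cite{book}, so that discovering the next piece requires crossing a whole chain.

Placing the chains inside the maximum would make the Hessian jump. We therefore keep them outside and put a weak \emph{concave} function of the two ends of each chain inside. This term nearly cancels the chain's resistance to stretching, but it stays invisible until the chain has been crossed. The proof is in Appendix \ref{a1}.

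\section{Low-pass accelerated gradient method}\label{s3}
\subsection{Derivation of the method and analysis of quadrature error}
Let $\mu=0$. Following \cite{fg}, freeze the Hessian, let $H$ be one of its eigenvalues and let $n\to\infty$. For general $\alpha$ and $\theta$, the iteration of Algorithm \ref{alg} has characteristic polynomial
\[(\lambda-1+\theta)\bigl(\lambda^2-(2-sH)\lambda+1+\alpha H(\lambda-1)\bigr)+s\theta H\lambda(\lambda-1).\]
For $\alpha=0$ and $\theta=1$ this is $\lambda$ times the polynomial of NAG, which is stable for $sH\le4/3$. For $\alpha=\theta=0$ it contains the St\"ormer--Verlet factor $\lambda^2-(2-sH)\lambda+1$, which gives SAG its range $sH\le4$. Thus the gradient correction of NAG \cite{shi} costs two thirds of the stable range.

The correction nevertheless has a purpose. Without it, the energy balance of a step from $x$ to $x+\Delta$ contains the error of the trapezoidal rule,
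\begin{equation}\label{trap}
e=F(x+\Delta)-F(x)-\tfrac12\ip{\nabla F(x)+\nabla F(x+\Delta)}{\Delta}.
\end{equation}
At step $n$ this error has weight of order $n^2$, while $|\Delta|$ is of order $R/n$. Taylor's formula only bounds the accumulated error by a multiple of $\sum_n\omega(R/n)$, and this series diverges for every modulus. The following lemma uses convexity and continuity together to do better.

\begin{lemma}\label{key}
Let $0\preceq\nabla^2F\preceq I$, let $|\Delta|,|\Delta'|\le r$, and put $\eta=\omega_F(r)$. Let $H$ and $H'$ be the averages of $\nabla^2F$ over the segments $[x,x+\Delta]$ and $[x-\Delta',x]$. Put $q=\ip{\Delta}{H\Delta}$ and $q'=\ip{\Delta'}{H'\Delta'}$. Then for every decomposition $\Delta=b+w$, the error (\ref{trap}) satisfies
\begin{equation}\label{k1}
e\le\tfrac12\ip{b}{Hb}+|w|\sqrt{\eta q}+\eta|w|^2.
\end{equation}
Moreover,
\begin{equation}\label{k2}
|(H-H')\Delta'|^2\le16\eta\bigl(q+q'+|\Delta-\Delta'|^2\bigr).
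\end{equation}
\end{lemma}

Neither bound contains the term $\eta|\Delta|^2$ that causes the divergence. The proof views the gap in Jensen's inequality as a nonnegative function of the base point. This function has a small Hessian, so Glaeser's inequality \cite{gla} bounds its gradient.

We will take $b$ to be a moving average of the steps. By (\ref{k1}), only this slow part of the motion produces a significant error. It is therefore enough to apply the gradient correction to the slow part of the gradient, and this costs only a fraction $O(\theta)$ of the stable range. The small term $\alpha\nabla F(x_n)$ absorbs the remaining errors.

\subsection{Convergence at the stability limit}
\begin{theo}\label{up}
For each $\sigma\ge0$ there are $C,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, and let the sequences $n_0=n_0(N)$ and $\eta_N$ satisfy $n_0\to\infty$, $n_0/N\to0$ and $\eta_N\to0$. Let $N$ exceed a threshold that depends only on these data, and put $\mu=\sigma^2L/N^2$. Suppose that $F\in C^2(\R^d)$ satisfies
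\[\mu I\preceq\nabla^2F\preceq LI,\qquad|x_0-x^*|\le R,\qquad\omega_F(R/n_0)\le\eta_NL.\]
Then LPAG uses at most $N$ gradients, and
\[F(\hat x)-F^*\le(1+C\eps)\frac{LR^2}{2N^2}\quad\text{if }\sigma=0,\qquad
|\hat z-x^*|\le\frac{(1+C\eps)R}{\cosh(\sqrt2\,\sigma)}\quad\text{if }\sigma>0.\]
\end{theo}

Lemma \ref{key} and Theorem \ref{up} are proved in Appendices \ref{a2} and \ref{a3}. The underlying Lyapunov function is that of \cite{su} when $\mu=0$. When $\mu>0$ it is that of \cite{item}, whose continuous-time model appears in \cite{ky}.

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bounds, apply Theorem \ref{up} with $n_0=\lceil\sqrt N\rceil$ and $\eta_N=\omega(R/n_0)/L$, and then let $\eps\to0$. With this choice LPAG needs neither $R$ nor $\omega$.

For the lower bounds, concavity gives $\omega(r)\ge\omega(R)\min\{r/R,1\}$ with $\omega(R)>0$. The functions of Theorem \ref{low} satisfy $\omega_F(r)\le LN^{-2}\min\{C_3r/R,2C_2\}$. Hence they belong to $\mathcal F_\mu$ for large $N$, and we again let $\eps\to0$.
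\end{proof}

\section{Application to strongly convex problems: the optimal linear rate}\label{s4}
Write $\kappa=L/\mu$. For large $\kappa$, the triple momentum method \cite{tmm} and the method of \cite{item} reduce the distance to $x^*$ at the rate $e^{-N/\sqrt\kappa}$. This is optimal without an assumption on the Hessian \cite{dt}. Restarting LPAG improves the exponent, with a prefactor that does not depend on $\kappa$.

\begin{prop}\label{lin}
Fix $L,R$ and a modulus $\omega$. For every $0<c<\sqrt2$ there are $C$ and $\kappa_0$ such that
\[\mathcal D_N(L/\kappa)\le CRe^{-cN/\sqrt\kappa}\qquad\text{for all }N\ge1\text{ and }\kappa\ge\kappa_0.\]
For $c>\sqrt2$ no such constants exist.
\end{prop}
\begin{proof}
Take $c<c'<\sqrt2$ and $\sigma>0$ with $2/\cosh(\sqrt2\sigma)\le e^{-c'\sigma}$. Put $N_1=\lceil\sigma\sqrt\kappa\rceil$, so that $F$ is $\sigma^2L/N_1^2$-strongly convex. Theorem \ref{up} applies to the budget $N_1$ with any $R'\le R$ in place of $R$, and with the same threshold. For small $\eps$ and large $\kappa$, each run of LPAG therefore multiplies the distance to $x^*$ by at most $e^{-c'\sigma}$. After $\lfloor N/N_1\rfloor$ runs, each started from the previous $\hat z$, the distance is at most $Re^{c'\sigma}e^{-c'\sigma N/N_1}$. Finally, $c'\sigma/N_1\ge c/\sqrt\kappa$ for large $\kappa$.

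Conversely, the stated bound and Theorem \ref{main} give $1/\cosh(\sqrt2\sigma)\le Ce^{-c\sigma}$ for all $\sigma>0$. This forces $c\le\sqrt2$.
\end{proof}

\section{Application to functions with Lipschitz Hessian}\label{s5}
For $\omega(r)=Mr$, the limit of $N^2\mathcal E_N$ jumps by a factor of four as soon as $M>0$. Letting $M$ depend on $N$ locates the jump.

\begin{prop}\label{phase}
Let $\omega(r)=M_Nr$, with $L$ and $R$ fixed. Then
\[\lim_{N\to\infty}\frac{N^2\mathcal E_N}{LR^2}=
\begin{cases}
1/8&\text{if }N^2M_N\to0,\\
1/2&\text{if }N^2M_N\to\infty\text{ and }M_N/N\to0.
\end{cases}\]
\end{prop}

The proof is in Appendix \ref{a4}. The quadratic constant is thus lost once the Hessian may vary by much more than $L/N^2$ over the distance $R$. The constant $1/2$ persists as long as the Hessian varies by $o(L)$ over a single step of length $R/N$.

\section{Discussion}
The stability limit $4/L$, which Feng and Gao obtained by freezing the Hessian, determines the first-order complexity of convex functions with a uniformly continuous Hessian. One can follow the bound of (\ref{ode}) with any smaller step size, and no deterministic method of any kind is asymptotically faster.

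The results have several limitations. They are worst-case statements over a class; on a single function, $o(N^{-2})$ is possible \cite{ap}. The parameters of LPAG were chosen to shorten the proof, and the resulting threshold on $N$ is large, so we make no claim about practical performance. Our proof uses the moving average, and it does not establish convergence of SAG itself.

Two questions remain open here. One is whether Theorem \ref{low} extends to randomized methods. The other is how the constant passes from $1/2$ to $1$ when $MR/L$ grows at least as fast as $N$.

\appendix

\section{Proof of Theorem \ref{low}}\label{a1}
Auxiliary notation is local to each appendix. We take $L=1$ and $x_0=0$, and adjust the radius at the end. We first choose a small $\rho\in(0,1/6)$, then a large integer $m$, and then let $N$ be large. Put
\[\lambda=1+4\rho,\qquad\beta=2\lambda^2\sigma^2,\qquad\gamma=\frac{2\lambda^2N^2}{m^2},\qquad\hat\mu=\gamma\mu=\frac{\beta}{m^2}.\]

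\paragraph{Step 1: coefficients.}
We define functions $c$ and $X$ on $[0,1]$. If $\sigma=0$, let
\[c(t)=\frac1{t+\rho},\qquad X(t)=\lambda(1-t).\]
If $\sigma>0$, let $T=\lambda\sqrt\beta$ and
\[c(t)=\coth(T(t+\rho))-\coth(T(1+\rho)),\qquad\beta X(t)=\coth(T(1+\rho))-\tanh(T(t+\rho)).\]
In both cases $c,X\ge0$ and $c',X'<0$. The ratio $c'X'/(c+\beta X)^2$ equals $\lambda$ in the first case and $\lambda^2$ in the second. Hence
\begin{equation}\label{prof}
c'X'>(c+\beta X)^2\quad\text{on }[0,1].
\end{equation}
For $1\le i\le m$ set
\[c_i=c\Bigl(\frac{i-1}m\Bigr),\qquad\xi_i=m\sqrt{X\Bigl(\frac{i-1}m\Bigr)-X\Bigl(\frac im\Bigr)},\]
and let $c_{m+1}=0$ and $\xi_{m+1}=m\sqrt{X(1)}$. Then $\hat\mu\sum_{j>i}\xi_j^2=\beta X(i/m)$. By (\ref{prof}), the mean value theorem and uniform continuity, for large $m$ we have
\[\Bigl(c_i+\hat\mu\sum_{j>i}\xi_j^2\Bigr)^2<(c_i-c_{i+1})\xi_i^2\qquad(1\le i\le m).\]
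So there are $w_1,\dots,w_m>0$ and $\delta>0$ with
\begin{equation}\label{gap}
c_i-c_{i+1}>w_i^2+2\delta,\qquad w_i\xi_i>c_i+\hat\mu\sum_{j>i}\xi_j^2+2\delta\qquad(1\le i\le m).
\end{equation}
Put $w_{m+1}=0$.

Choose an even $C^\infty$ function $\chi$ with $0\le\chi''\le1/2$, with $\chi''$ compactly supported, and with $\chi(t)=t^2/4$ for $|t|\le2\max_iw_i$. Its tangent at $2w_i$ gives the first of the inequalities
\begin{equation}\label{chi}
w_it-w_i^2\le\chi(t)\le t^2/4\qquad(t\in\R).
\end{equation}
Finally let $\smax(t_1,\dots,t_{m+1})=\mathbb E\max_i(t_i+Z_i)$, where the $Z_i$ are independent with an even $C^\infty$ density supported in $[-\delta,\delta]$. This function is smooth, convex and nondecreasing, and its derivatives of each positive order are bounded. It is at least $\max_it_i$, and it commutes with adding a constant to all arguments. It is locally independent of every argument that is more than $2\delta$ below the maximum. If all arguments but one are that low, it equals the maximum. None of these objects depends on $N$.

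\paragraph{Step 2: the function.}
Let $K=\lceil(1+3\rho)N/m\rceil$ and $P=\lceil\rho K\rceil$. A point $y\in\R^{mK+1}$ consists of $m$ blocks $(y_{i,1},\dots,y_{i,K})$, followed by one last coordinate that we call $a_{m+1}$. For $i\le m$ define
\begin{gather*}
a_i=\frac{\sqrt K}P\sum_{j\le P}y_{i,j},\qquad b_i=\frac{\sqrt K}P\sum_{j>K-P}y_{i,j},\qquad\bar a_i=\frac1{\sqrt K}\sum_{j\le K}y_{i,j},\\
V_i=K^2\sum_{j<K}(y_{i,j}-y_{i,j+1})^2.
\end{gather*}
Each of $a_i,b_i,\bar a_i$ is $\sqrt K$ times an average of entries of block $i$. By the Cauchy--Schwarz inequality, two such entries differ by at most $\sqrt{V_i/K}$. Thus
\begin{equation}\label{cs}
(a_i-b_i)^2\le V_i,\qquad(a_i-\bar a_i)^2\le V_i.
\end{equation}
Define
\begin{gather*}
\ell_i=c_i-w_ia_i-\hat\mu\sum_{j\le i}\xi_ja_j-\sum_{j<i}\chi(a_j-b_j)\qquad(1\le i\le m+1),\\
E=\frac{1+\rho}4\sum_{i\le m}V_i,\qquad G=\frac1\gamma\bigl(E+\smax(\ell_1,\dots,\ell_{m+1})\bigr).
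\end{gather*}
By (\ref{cs}) and $\chi''\le1/2$, each function $V_j/4-\chi(a_j-b_j)$ is convex. Hence every $E+\ell_i$ is convex, and so is $\gamma G=\smax(E+\ell_1,\dots,E+\ell_{m+1})$.

The linear forms $a_i,b_i$ have norm at most $\rho^{-1/2}$. Therefore each derivative of positive order of $G-E/\gamma$ is $O(N^{-2})$, uniformly in $y$. The Hessian of the quadratic $E/\gamma$ has norm at most
\[\frac{2(1+\rho)K^2}{\gamma}\longrightarrow\frac{(1+\rho)(1+3\rho)^2}{(1+4\rho)^2}<1.\]
So $0\preceq\nabla^2G\preceq(1-\mu)I$ for large $N$.

\paragraph{Step 3: what a method can discover.}
Let $W_p$ be the span of the first $p$ coordinates. Suppose that $y\in W_p$, where
\begin{equation}\label{adm}
p=(i-1)K+j,\qquad1\le i\le m-1,\qquad P\le j\le K-P.
\end{equation}
Then $b_i=0$, and all coordinates after block $i$ vanish. For $k>i$, (\ref{chi}) and (\ref{gap}) give
\[\ell_k-\ell_i=c_k-c_i+w_ia_i-\chi(a_i)\le c_{i+1}-c_i+w_i^2<-2\delta.\]
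Near $y$, the smoothed maximum therefore involves only $\ell_1,\dots,\ell_i$. These depend only on $a_i$ and on the blocks before $i$. Since the Hessian of $E$ is tridiagonal, it follows that $\nabla G(y)\in W_{p+1}$.

List the integers (\ref{adm}) as $p_0<p_1<\cdots$. There are $(m-1)(K-2P+1)$ of them. This number is at least $N+1$ for large $m$ and $N$, because $(1+3\rho)(1-2\rho)>1$.

We now use the standard resisting rotation \cite{ny,cdhs}. We build a $d\times(mK+1)$ matrix $U$ with orthonormal columns, and put
\[F(x)=G(U^\tr x)+\frac\mu2|x|^2.\]
Let $q_0,\dots,q_{N-1}$ denote the queries of the method and $q_N$ its output. Choose the first $p_0$ columns arbitrarily. When $q_k$ is announced, choose the columns $p_k+1,\dots,p_{k+1}$ orthogonal to the earlier columns and to $q_0,\dots,q_k$. For $k=N$, choose all remaining columns in this way. This is possible since $mK+N+2\le3N$ for large $N$.

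Then $U^\tr q_k\in W_{p_k}$ for all $k$. The answer to $q_k$ depends only on the first $p_{k+1}$ columns, so the construction is consistent. In particular, block $m$ and the last coordinate of $U^\tr q_N$ vanish.

\paragraph{Step 4: the minimizer.}
Let $y^\circ$ have all entries of block $i$ equal to $\xi_i/\sqrt K$, and last coordinate $\xi_{m+1}$. Then $|y^\circ|^2=m^2X(0)$. At $y^\circ$ we have $E=0$ and $a_i=b_i=\xi_i$ for $i\le m$. By (\ref{gap}), $\ell_{m+1}$ exceeds every other $\ell_i$ there by more than $2\delta$. Hence $\gamma G(y^\circ)=-\hat\mu|y^\circ|^2$. For every $y$, (\ref{chi}) and (\ref{cs}) give
\begin{align*}
\gamma G(y)\ge E+\ell_{m+1}&\ge\sum_{i\le m}\Bigl(\frac\rho4(a_i-\bar a_i)^2-\hat\mu\xi_i(a_i-\bar a_i)\Bigr)-\hat\mu\ip{y^\circ}{y}\\
&\ge-\frac{\hat\mu^2}{\rho}|y^\circ|^2-\hat\mu\ip{y^\circ}{y}.
\end{align*}
With $x^\circ=Uy^\circ$ and $\zeta=\sqrt{2\hat\mu/\rho}$, this becomes
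\begin{equation}\label{near}
F(x)-F(x^\circ)\ge\frac\mu2\bigl(|x-x^\circ|^2-\zeta^2|x^\circ|^2\bigr).
\end{equation}
If $\sigma=0$, then $x^\circ$ is a minimizer and $F^*=0$. If $\sigma>0$, then (\ref{near}) gives $|x^*-x^\circ|\le\zeta|x^\circ|$. In both cases there is a minimizer of norm at most $r=(1+\zeta)m\sqrt{X(0)}$.

\paragraph{Step 5: the error.}
If $\sigma=0$, then $\gamma F(q_N)\ge(E+\ell_m)(U^\tr q_N)\ge c_m\ge c(1)$. Therefore
\[\frac{F(q_N)-F^*}{r^2}\ge\frac{c(1)}{2\lambda^2N^2X(0)}=\frac1{2\lambda^3(1+\rho)N^2}.\]
If $\sigma>0$, then $|q_N-x^\circ|\ge\xi_{m+1}$, and so
\[\frac{|q_N-x^*|}{r}\ge\frac{\sqrt{X(1)/X(0)}-\zeta}{1+\zeta}.\]
As $\rho\to0$ we have $\lambda\to1$ and, for $\sigma>0$, $X(1)/X(0)\to1/\cosh^2(\sqrt2\sigma)$. For fixed $\rho$ we have $\zeta\to0$ as $m\to\infty$. This proves the theorem for $L=1$ and $R=r$. The number $r$ depends neither on $N$ nor on the method, so the general case follows by passing to $LR^2r^{-2}F(rx/R)$.\qed

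\section{Proof of Lemma \ref{key}}\label{a2}
Suppose that $\psi\ge0$ on $\R^d$ and $\nabla^2\psi\preceq aI$. Then $0\le\psi(x-t\nabla\psi(x))\le\psi(x)-(t-at^2/2)|\nabla\psi(x)|^2$ for all $t$. Optimizing over $t$ gives Glaeser's inequality
\begin{equation}\label{gl}
|\nabla\psi|^2\le2a\psi.
\end{equation}

Write $H(t)=\nabla^2F(x+t\Delta)$. By convexity, the function
\[\psi_1(y)=\tfrac12\bigl(F(y)+F(y+\Delta)\bigr)-\int_0^1F(y+t\Delta)\,dt\]
is nonnegative, and its Hessian has norm at most $\eta$. Integration by parts gives
\[\psi_1(x)=\tfrac12\int_0^1t(1-t)\ip{\Delta}{H(t)\Delta}\,dt\le\frac q8,\qquad
\nabla\psi_1(x)=-\int_0^1(\tfrac12-t)H(t)\Delta\,dt.\]
So $|\nabla\psi_1(x)|\le\frac12\sqrt{\eta q}$ by (\ref{gl}). Now
\begin{align*}
e&=\int_0^1(\tfrac12-t)\ip{\Delta}{H(t)\Delta}\,dt\\
&=\int_0^1(\tfrac12-t)\ip{b}{H(t)b}\,dt-2\ip{w}{\nabla\psi_1(x)}-\int_0^1(\tfrac12-t)\ip{w}{(H(t)-H(0))w}\,dt.
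\end{align*}
The three terms are at most $\frac12\ip b{Hb}$, $|w|\sqrt{\eta q}$ and $\eta|w|^2$. This proves (\ref{k1}).

For (\ref{k2}), let $\phi(y)=F(y)-F(x)-\ip{\nabla F(x)}{y-x}\ge0$. We have $\phi(x+\Delta)\le q$ and $\phi(x-\Delta')\le q'$. Smoothness and (\ref{gl}) give
\[\phi(x+\Delta')\le q+\sqrt{2q}\,|\Delta-\Delta'|+\tfrac12|\Delta-\Delta'|^2\le2q+|\Delta-\Delta'|^2.\]
The function $\psi_2(y)=F(y+\Delta')-2F(y)+F(y-\Delta')$ is nonnegative, and its Hessian has norm at most $2\eta$. Since $\psi_2(x)=\phi(x+\Delta')+\phi(x-\Delta')$, we get
\[|\nabla\psi_2(x)|^2\le4\eta\bigl(2q+q'+|\Delta-\Delta'|^2\bigr).\]
Finally,
\[(H-H')\Delta'=\nabla\psi_2(x)+\bigl(\nabla F(x+\Delta)-\nabla F(x+\Delta')-H(\Delta-\Delta')\bigr).\]
The last bracket has norm at most $2\eta|\Delta-\Delta'|$, because all points involved lie within distance $r$ of $x$. Since $\eta\le1$, squaring gives (\ref{k2}).\qed

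\section{Proof of Theorem \ref{up}}\label{a3}
The method uses $k_0+n_1-n_0+1\le N$ gradients. By scaling and translation we may assume $L=R=1$, $x^*=0$ and $F^*=0$. We take $\eps\le1/2$.

Constants in $O(\cdot)$ depend only on $\sigma$. The symbol $o(\cdot)$ refers to $N\to\infty$ with $\eps$ fixed, and it is uniform in $F$, in $d$ and in all indices. In particular, once $N$ is large, an $o(1)$ term is bounded by any prescribed power of $\eps$.

Put $f(x)=F(x)-\frac\mu2|x|^2$. Then $0\preceq\nabla^2f\preceq I$, $f\ge f(0)=0$ and $\omega_f=\omega_F$. Write $f_n=f(x_n)$ and $g_n=\nabla f(x_n)$, so that
\[\tfrac12|g_n|^2\le f_n\le\ip{g_n}{x_n}.\]
Sequences are extended by zero to $n<n_0$. For a sequence $\xi$ define
\[(D\xi)_n=\xi_n-\xi_{n-1},\qquad\bar\xi_n=(1-\theta)\bar\xi_{n-1}+\theta\xi_n.\]
These two operations commute. The iteration reads
\begin{gather*}
z_{n+1}=\bigl(1-\nu\tanh(\nu n)\bigr)z_n-\frac s{\tau_n}g_n,\qquad\Delta_n:=x_{n+1}-x_n=v_n-u_n,\\
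v_n=\tau_n(z_{n+1}-x_n),\qquad u_n=\alpha g_n+s\bar g_n+\mu(\alpha x_n+s\bar x_n).
\end{gather*}

\paragraph{Step 1: the energy inequality.}
Let
\[A_n=\frac{s\sinh^2(\nu n)}{4\nu^2},\qquad B_n=\cosh^2(\nu n),\]
with $A_n=sn^2/4$ if $\mu=0$. Then $\tau_n^2A_n=sB_n$. Convexity of $\sinh^2$ and of $\cosh$ gives
\begin{equation}\label{wt}
A_n-A_{n-1}\le\tau_nA_n,\qquad\bigl(1-\nu\tanh(\nu n)\bigr)^2B_n\le B_{n-1}.
\end{equation}
For $n_0\le n\le N$ we have $\nu n\le\sqrt2\sigma$. In this range $A_n\asymp n^2$, $B_n\asymp1$ and $\tau_n\asymp1/n$. Moreover $\tau_{n-1}-\tau_n$ and $\mu$ are $O(n^{-2})$.

Let $\Phi_n=A_{n-1}f_n+\frac12B_{n-1}|z_n|^2$. By (\ref{wt}),
\[B_n\Bigl|z_{n+1}+\frac s{\tau_n}g_n\Bigr|^2\le B_{n-1}|z_n|^2.\]
Expand the square, and use $\tau_nz_{n+1}=v_n+\tau_nx_n$ and $\ip{g_n}{x_n}\ge f_n$. Together with the first part of (\ref{wt}), this yields
\begin{equation}\label{en}
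\Phi_{n+1}-\Phi_n\le A_n\Bigl(f_{n+1}-f_n-\ip{g_n}{v_n}-\frac s2|g_n|^2\Bigr).
\end{equation}
The quantity we will bound is
\begin{align}\label{lam}
\begin{split}
\Lambda_n&=\Phi_n-\tfrac12\tau_{n-1}A_{n-1}\ip{g_n}{z_n}\\
&=A_{n-1}\Bigl(f_n-\frac s8|g_n|^2\Bigr)+\frac{B_{n-1}}2\Bigl|z_n-\frac{s}{2\tau_{n-1}}g_n\Bigr|^2.
\end{split}
\end{align}

The standard estimate for (\ref{nag}) with step size $1$ is $\frac14(k+1)^2F(x_k)+\frac12|z_k|^2\le\frac12|x_0|^2$ for $k\ge1$ \cite{nes,su}. Also, the NAG iterate $x_k$ is a convex combination of $z_0,\dots,z_k$. The starting phase therefore gives $|x_{n_0}|\le1$ and $n_0^2f_{n_0}\le2n_0/N=o(1)$. Hence
\[\Lambda_{n_0}\le\Phi_{n_0}\le\tfrac12+o(1).\]

Now fix $m$ with $n_0<m\le n_1$, and assume that $\Lambda_n\le1$ for $n_0\le n<m$. We will show that
\begin{equation}\label{goal}
\Lambda_m\le\tfrac12+O(\eps).
\end{equation}
For small $\eps$, induction then gives (\ref{goal}) for every $m\le n_1$.

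\paragraph{Step 2: pointwise bounds.}
Since $s=4(1-\eps)$, we have $f_n-\frac s8|g_n|^2\ge\eps f_n$. By (\ref{lam}) and the update of $z$, the quantities $n\sqrt{f_n}$, $n|g_n|$, $|z_n|$ and $|z_{n+1}|$ are $O(\eps^{-1/2})$ for $n<m$.

Averaging preserves bounds of the form $|\xi_n|\le c/n$ up to a factor $1+o(1)$, because $n/j\le(1+1/n_0)^{n-j}$ for $n_0\le j\le n$. With $Y=\max_{n_0\le n\le m}|x_n|$, it follows that
\[|x_{n+1}|\le(1-\tau_n)|x_n|+\tau_n\,O(\eps^{-1/2}+Y/n_0)\qquad(n<m).\]
Thus $Y=O(\eps^{-1/2})$. Using smoothness to pass from $x_{m-1}$ to $x_m$, we obtain
\begin{equation}\label{pw}
|v_n|+|u_n|+|\Delta_n|=O\Bigl(\frac1{n\sqrt\eps}\Bigr)\ \ (n<m),\qquad
\sqrt{f_n}+|g_n|=O\Bigl(\frac1{n\sqrt\eps}\Bigr)\ \ (n\le m).
\end{equation}
We will apply Lemma \ref{key} to $f$ with $r=\eps^{-3}/n_0$. For small $\eps$ this radius exceeds every $|\Delta_n|$ with $n<m$, and $\eta=\omega_f(r)\le(\eps^{-3}+1)\eta_N=o(1)$.

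\paragraph{Step 3: weighted sums.}
For sequences put
\[[\xi,\xi']=\sum_{n=n_0}^{m-1}A_n\ip{\xi_n}{\xi'_n},\qquad\|\xi\|^2=[\xi,\xi],\qquad\Gamma=\|g\|^2+\eps^{-1}.\]
The backward shift has norm at most $1+o(1)$, and hence so does averaging. Since $(D\bar\xi)_n=\theta(\xi_n-\bar\xi_{n-1})$, we have $\|D\bar\xi\|=O(\theta)\|\xi\|$. A sequence of size $O(\eps^{-1/2}n^{-2})$ has norm $o(1)$. For $g^+_n=g_{n+1}$, the bounds (\ref{pw}) and $n_0|g_{n_0}|=o(1)$ give
\begin{equation}\label{shift}
\|g\|^2-o(\Gamma)\le\|g^+\|^2=O(\Gamma).
\end{equation}
If $|\xi_n|=O(\eps^{-1/2}/n)$, summation by parts and (\ref{wt}) give
\begin{equation}\label{sbp}
[g^+-g,\xi]=A_{m-1}\ip{g_m}{\xi_{m-1}}-[g,D\xi]+o(\Gamma).
\end{equation}

We have $v_n=\tau_n(z_n-x_n)-s\mu z_n-sg_n$. The first term vanishes for $n=n_0$, and it equals $(\tau_n/\tau_{n-1})v_{n-1}-\tau_n\Delta_{n-1}$ for $n>n_0$. Together with the formula for $u$, this shows that
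\begin{equation}\label{dyn}
\|Dv+sg\|=o(1),\qquad\|u-\alpha g-s\bar g\|=o(1).
\end{equation}
In particular $\|u\|=O(\sqrt\Gamma)$ and $\|D\Delta+sg\|=O(\eps^2\sqrt\Gamma)$.

Let $H_n$ be the average of $\nabla^2f$ over $[x_n,x_{n+1}]$, so that $H_n\Delta_n=g_{n+1}-g_n$. Put $q_n=\ip{\Delta_n}{H_n\Delta_n}$ and $Q=\sum_{n=n_0}^{m-1}A_nq_n$. Since $0\preceq H_n\preceq I$, we have $|g_{n+1}-g_n|^2\le q_n$. Applying (\ref{sbp}) with $\xi=\Delta$ gives
\[\|g^+-g\|^2\le Q\le s\|g\|^2+O(\eps^2\Gamma)+O(\eps^{-1})=O(\Gamma).\]
By (\ref{shift}) and $2-s/2=2\eps$, it follows that
\begin{equation}\label{diss}
[g+g^+,g]=\tfrac32\|g\|^2+\tfrac12\|g^+\|^2-\tfrac12\|g^+-g\|^2\ge2\eps\|g\|^2-O(\eps^2\Gamma)-O(\eps^{-1}).
\end{equation}

\paragraph{Step 4: the quadrature errors.}
Let $e_n=f_{n+1}-f_n-\frac12\ip{g_n+g_{n+1}}{\Delta_n}$. We claim that
\begin{equation}\label{quad}
\sum_{n=n_0}^{m-1}A_ne_n\le\frac s2[g+g^+,\bar g]+O(\theta\Gamma)+O(\eps).
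\end{equation}
Put $b=\bar\Delta$, $w=\Delta-b=\frac{1-\theta}\theta Db$ and $h_n=H_nb_n$. By (\ref{pw}), $|b_n|=O(\eps^{-1/2}/n)$. Since $Db=\overline{Dv}-D\bar u$, (\ref{dyn}) gives
\begin{equation}\label{db}
\|Db+s\bar g\|=O(\theta\sqrt\Gamma),\qquad\|w\|=O(\sqrt\Gamma/\theta).
\end{equation}
By (\ref{k1}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{q1}
\sum_{n=n_0}^{m-1}A_ne_n\le\tfrac12[b,h]+\|w\|\sqrt{\eta Q}+\eta\|w\|^2=\tfrac12[b,h]+o(\Gamma).
\end{equation}

We next compare $h_n$ with $k_n=\bar g_{n+1}-\bar g_n=\theta(g_{n+1}-\bar g_n)$. For $n>n_0$ put $\rho_n=(H_n-H_{n-1})b_{n-1}$. Then
\begin{align*}
h_n&=(1-\theta)(h_{n-1}+\rho_n)+\theta(g_{n+1}-g_n),\\
k_n&=(1-\theta)k_{n-1}+\theta(g_{n+1}-g_n).
\end{align*}
With $\rho_{n_0}=-\theta g_{n_0}$ we also have $h_{n_0}-k_{n_0}=(1-\theta)\rho_{n_0}$. Hence $h-k=\frac{1-\theta}\theta\bar\rho$.

Since $|H_n-H_{n-1}|\le2\eta$, we have $n|\rho_n|=o(1)$. Writing $b_{n-1}=\Delta_{n-1}-w_{n-1}$ and using (\ref{k2}), we also get
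\[\|\rho\|^2\le o(1)+O(\eta)\bigl(Q+\|D\Delta\|^2+\|w\|^2\bigr)=o(\Gamma).\]
Consequently
\begin{equation}\label{hk}
\|h-k\|=o(\sqrt\Gamma),\qquad|h_{m-1}|=O(\theta\eps^{-1/2}/m).
\end{equation}

Symmetry of $H_n$ gives $[b,h]=[g^+-g,b]-[h,w]$. By (\ref{hk}) and (\ref{db}),
\[[h,w]=[k,w]+o(\Gamma)=(1-\theta)[g^+-\bar g,Db]+o(\Gamma).\]
Now (\ref{sbp}) with $\xi=b$, followed by (\ref{db}), yields
\begin{align}\label{q2}
\begin{split}
[b,h]&=A_{m-1}\ip{g_m}{b_{m-1}}-[g+g^+-\bar g,Db]+O(\theta\Gamma)\\
&=A_{m-1}\ip{g_m}{b_{m-1}}+s[g+g^+,\bar g]-s\|\bar g\|^2+O(\theta\Gamma).
\end{split}
\end{align}

It remains to bound the boundary term. For small $\eps$, the segment from $x_m$ to $x_m-\eps^{-2}b_{m-1}$ has length at most $r$. Along it, $\nabla^2f$ is within $2\eta$ of $H_{m-1}$. Since $f\ge0$ at its far end, Taylor's formula together with (\ref{pw}) and (\ref{hk}) gives
\[\ip{g_m}{b_{m-1}}\le\eps^2f_m+\frac1{2\eps^2}\bigl(\ip{b_{m-1}}{h_{m-1}}+2\eta|b_{m-1}|^2\bigr)=O(\eps/m^2).\]
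Combining this with (\ref{q1}) and (\ref{q2}) proves (\ref{quad}).

\paragraph{Step 5: conclusion.}
Sum (\ref{en}), and substitute $f_{n+1}-f_n=e_n+\frac12\ip{g_n+g_{n+1}}{v_n-u_n}$. This gives
\[\Phi_m-\Phi_{n_0}\le\sum_{n=n_0}^{m-1}A_ne_n+\tfrac12[g^+-g,v]-\frac s2\|g\|^2-\tfrac12[g+g^+,u].\]
By (\ref{sbp}) and (\ref{dyn}), the two middle terms add up to $\frac12A_{m-1}\ip{g_m}{v_{m-1}}+o(\Gamma)$. The last term equals
\[-\frac{\eps^2}2[g+g^+,g]-\frac s2[g+g^+,\bar g]+o(\Gamma).\]
Its second part cancels the main term of (\ref{quad}). Using (\ref{diss}) for the first part, we obtain
\[\Phi_m-\tfrac12A_{m-1}\ip{g_m}{v_{m-1}}\le\Phi_{n_0}-\eps^3\|g\|^2+O(\eps^4\Gamma)+O(\eps)\le\tfrac12+O(\eps)\]
for small $\eps$. Finally, $v_{m-1}=\tau_{m-1}(z_m-x_m+\Delta_{m-1})$ and $\ip{g_m}{x_m}\ge0$. By (\ref{pw}),
\[A_{m-1}\ip{g_m}{v_{m-1}}\le\tau_{m-1}A_{m-1}\ip{g_m}{z_m}+o(1).\]
This proves (\ref{goal}) and completes the induction.

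Take $m=n_1$, and note that $n_1/N\to1$. If $\sigma=0$, then
\[F(\hat x)\le f_m-\tfrac12|g_m|^2\le\frac{\Lambda_m}{A_{m-1}}\le\frac{1+O(\eps)}{2N^2}.\]
If $\sigma>0$, then $\hat z=z_m-\frac s{2\tau_{m-1}}g_m+o(1)$ by Step 2, and $B_{m-1}\to\cosh^2(\sqrt{2(1-\eps)}\,\sigma)$. Therefore
\[|\hat z|\le\sqrt{2\Lambda_m/B_{m-1}}+o(1)\le\frac{1+O(\eps)}{\cosh(\sqrt2\,\sigma)}.\]
These are the two bounds of the theorem.\qed

\section{Proof of Proposition \ref{phase}}\label{a4}
Normalize $L=R=1$, $x^*=0$ and $F^*=0$, and write $M=M_N$.

In the second case, the functions of Theorem \ref{low} are admissible for large $N$, since $C_3N^{-2}\le M$. Theorem \ref{up} applies with $n_0=\lceil\sqrt{N(1+M)}\rceil$ and $\eta_N=M/n_0\le\sqrt{M/N}$. The limit is therefore $1/2$.

In the first case, the lower bound is Nemirovski's theorem \cite{nem}: in sufficiently high dimension, the minimax error on convex quadratics is $(1+o(1))/(8N^2)$. For the upper bound we use the corresponding Chebyshev iteration with $s=4(1-\eps)$. Put $y_n=(2n+1)x_n$ and $y_{-1}=-x_0$, and iterate
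\[y_{n+1}=2y_n-y_{n-1}-s(2n+1)\nabla F(x_n).\]
This recursion commutes with translations of $x$. Let $H=\nabla^2F(0)$ and $r_n=\nabla F(x_n)-Hx_n$, so that $|r_n|\le M|x_n|^2/2$. Define the symmetric matrix $\Theta$, with spectrum in $[0,\pi/2)$, by $\sin^2\Theta=sH/4$. Then $2I-sH=2\cos2\Theta$ and $\cos\Theta\succeq\sqrt\eps\,I$. Solving the recursion gives
\[x_n=\frac{\sin((2n+1)\Theta)}{(2n+1)\sin\Theta}\,x_0-s\sum_{j=0}^{n-1}\frac{2j+1}{2n+1}\,\frac{\sin(2(n-j)\Theta)}{\sin2\Theta}\,r_j,\]
where the quotients are extended by continuity.

Since $|\sin kt|\le k|\sin t|$, induction shows that $|x_n|\le1+8MN^2\le2$ for $n\le N$ and large $N$. Multiplying the formula by $H^{1/2}=(2/\sqrt s)\sin\Theta$ gives
\[|H^{1/2}x_N|\le\frac2{\sqrt s\,(2N+1)}+\frac{4MN}{\sqrt\eps}=\frac{1+o(1)}{\sqrt s\,N}.\]
Hence $F(x_N)\le\frac12|H^{1/2}x_N|^2+\frac M6|x_N|^3\le(1+o(1))/(2sN^2)$. Letting $\eps\to0$ gives the constant $1/8$.\qed

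\end{document}
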